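# Conic Multi-Task Classification: The Price of Learning the Task Weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task Learning, Multiple Kernel Learning, Statistical Learning Theory, Generalization Bound, Rademacher Complexity

## Abstract

Conic Multi-task Learning (MTL) minimizes a weighted sum of task objectives and learns the weights from the training data. The generalization bound of Li, Georgiopoulos and Anagnostopoulos for this method confines the weights to an interval $(1,r_\lambda)$ and multiplies the Rademacher complexity by $\sqrt2\,r_\lambda$. In this paper, we prove a bound that holds for all positive weights at once. It uses the smaller, unweighted empirical loss, and the empirical Rademacher complexity enters with coefficient $1$, as it does for fixed weights. Learning the weights costs one additional term, which does not depend on their range. A matching lower bound shows that this term is optimal up to an absolute constant. In the original inequality, the factor $\sqrt2\,r_\lambda$ can be replaced by an absolute constant and the upper limit $r_\lambda$ removed. Finally, we derive the model suggested by the new bound, and give an example where it yields error $O(N^{-1/2})$ from $N$ examples per task while the earlier bound never falls below $1/8$.

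## 1 Introduction

Multi-task Learning (MTL) [3] trains $T$ related tasks together, for instance by letting them share a kernel chosen through Multiple Kernel Learning (MKL). Most methods minimize the average of the task objectives. Li, Georgiopoulos and Anagnostopoulos [9] call this *Average MTL*, and they study the more general *Conic MTL* problem

$$\min_{\boldsymbol w}\ \sum_{t=1}^T\lambda_t\Big(\tfrac12\|\boldsymbol w_t\|^2+C\sum_{i=1}^N l\big(y_t^i\langle \boldsymbol w_t,\phi(\boldsymbol x_t^i)\rangle\big)\Big),\qquad \lambda_t>0 .$$

The weights enter the regularizer, so learning them amounts to choosing the hypothesis space from the data. The main theorem of [9] is therefore a bound that is uniform over $\boldsymbol\lambda\in(1,r_\lambda)^T$. Its complexity term carries the factor $\sqrt2\,r_\lambda$.

Several later works give guarantees that are uniform over weights. Mohri et al. [13] and Cortes et al. [4] weight the losses of a fixed hypothesis space and take a union bound over a cover of the weights. Applied to Conic MTL with a geometric grid, this device costs an additive term of order at least $\sqrt{\ln\ln r_\lambda/N}$. That term diverges with $r_\lambda$ and does not shrink with the complexity. Súkeník and Lampert [15] avoid the cover by bounding each objective separately. In our setting, this replaces the joint complexity by a sum of single-task complexities, so the shared kernel is paid for once per task. It also adds a term of order $\sqrt{\ln T/N}$.

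Other refinements address different questions. The local Rademacher bounds of Yousefi et al. [17] and the tight margin bound of Larsen and Schalburg [7] give faster rates for bounded kernels, but for a fixed regularizer. General bounds for data-dependent hypothesis spaces [5, 6] depend on the stability or the information content of the selection rule. Here that rule is arbitrary.

In this paper, we determine the cost of learning the weights up to an absolute constant. Section 2 states the new bounds and the matching lower bound. Section 3 derives the resulting model, and Section 4 concludes. Proofs are in the Supplementary Material.

Throughout, $\succeq$, $\succ$ and powers of vectors are understood component-wise, $\boldsymbol 1$ is the all-one vector, and $\boldsymbol\sigma'$ is the transpose of a vector $\boldsymbol\sigma$. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $x\lesssim y$ means $x\le cy$. Suprema are assumed to be measurable.

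## 2 Generalization Bound

We work in the setting of [9]. Task $t$ has $N$ examples $(\boldsymbol x_t^i,y_t^i)$ drawn from a distribution $P_t$ on $\mathcal X\times\{-1,1\}$, and all examples are independent. Let $k_1,\dots,k_M$ be kernels and let $\Omega\subseteq[0,\infty)^M$ be any nonempty bounded set. For $\boldsymbol\theta\in\Omega$, let $\mathcal H_{\boldsymbol\theta}$ be the reproducing kernel Hilbert space of $\sum_m\theta_mk_m$, with feature map $\phi$. The kernels need not be bounded. For $R>0$, the hypothesis space is

$$\mathcal F_{\boldsymbol\lambda}\triangleq\Big\{\boldsymbol w:\ \sum_{t=1}^T\lambda_t\|\boldsymbol w_t\|^2\le R,\ \ \boldsymbol w_t\in\mathcal H_{\boldsymbol\theta},\ \ \boldsymbol\theta\in\Omega\Big\}.$$

For $\rho>0$, let $l(u)=\min\{1,\max\{0,1-u/\rho\}\}$ be the margin loss. The expected error and the empirical loss are

$$er(\boldsymbol w)\triangleq\frac1T\sum_t P_t\{Y\langle \boldsymbol w_t,\phi(X)\rangle\le0\},\qquad 
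\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)\triangleq\frac1{TN}\sum_{t,i}\lambda_t\,l\big(y_t^i\langle \boldsymbol w_t,\phi(\boldsymbol x_t^i)\rangle\big).$$

Let $\sigma_t^i$ be independent uniform signs, and let $\boldsymbol K_t^m$ be the matrix of $k_m$ on the sample of task $t$. The empirical Rademacher complexity is

$$R(\mathcal F_{\boldsymbol\lambda})\triangleq\frac2{TN}E_\sigma\sup_{\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}}\sum_{t,i}\sigma_t^i\langle \boldsymbol w_t,\phi(\boldsymbol x_t^i)\rangle
=\frac{2\sqrt R}{TN}E_\sigma\sup_{\boldsymbol\theta\in\Omega}\Big(\sum_{t,m}\frac{\theta_m}{\lambda_t}\boldsymbol\sigma_t'\boldsymbol K_t^m\boldsymbol\sigma_t\Big)^{1/2}.\tag{1}$$

We write $\varepsilon_{\boldsymbol\lambda}\triangleq R(\mathcal F_{\boldsymbol\lambda})/\rho$. For a *fixed* $\boldsymbol\lambda$, the standard argument [1, 12] bounds $er(\boldsymbol w)$ by $\hat{er}_{\boldsymbol 1}(\boldsymbol w)+\varepsilon_{\boldsymbol\lambda}$ plus a confidence term. The main theorem of [9] states that, with probability at least $1-\delta$, for all $\boldsymbol\lambda\in(1,r_\lambda)^T$ and $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$,

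$$er(\boldsymbol w)\le\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)+\sqrt2\,r_\lambda\,\varepsilon_{\boldsymbol\lambda}+\sqrt{\frac9{TN}\ln\Big(\frac{2r_\lambda}T\sum_t\frac1{\lambda_t}\Big)}+\sqrt{\frac{9\ln(1/\delta)}{2TN}}.\tag{2}$$

For such weights, $\mathcal F_{\boldsymbol\lambda}\subseteq\mathcal F_{\boldsymbol 1}\subseteq\sqrt{r_\lambda}\,\mathcal F_{\boldsymbol\lambda}$, and hence

$$\hat{er}_{\boldsymbol 1}(\boldsymbol w)+\varepsilon_{\boldsymbol 1}\le\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)+\sqrt{r_\lambda}\,\varepsilon_{\boldsymbol\lambda}.\tag{3}$$

Thus the bound for Average MTL already gives (2) with $\sqrt{r_\lambda}$ in place of $\sqrt2\,r_\lambda$, and (2) never improves on it. To show an advantage for learned weights, one needs a factor below $\sqrt{r_\lambda}$. Our main result has no such factor. It is stated in terms of the continuous increasing function

$$\psi(d)\triangleq\begin{cases}d\ln(e+1/d)&\text{if }0<d\le1,\\ \ln(e+d)&\text{if }d\ge1,\end{cases}\qquad\psi(0)\triangleq0 .$$

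**Theorem 1.** *Fix $\rho,R>0$ and $0<\delta<1$. With probability at least $1-\delta$, for all $\boldsymbol\lambda\succ\boldsymbol 0$ and all $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$,*

$$er(\boldsymbol w)\le\hat{er}_{\boldsymbol 1}(\boldsymbol w)+\varepsilon_{\boldsymbol\lambda}+c\sqrt{\frac{\psi(N\varepsilon_{\boldsymbol\lambda}^2)}N}+c\sqrt{\frac{\ln(2/\delta)}{TN}}.\tag{4}$$

The quantity $N\varepsilon_{\boldsymbol\lambda}^2$ acts as an effective dimension per task. As it grows, the third term becomes negligible relative to the second. Learned weights then have the same leading term as fixed weights.

When the effective dimension tends to zero, the third term exceeds $\varepsilon_{\boldsymbol\lambda}$ by the square root of a logarithm. With the weighted empirical loss of (2), this logarithm disappears too.

**Theorem 2.** *Fix $\rho,R>0$ and $0<\delta<1$. With probability at least $1-\delta$, for all $\boldsymbol\lambda\succeq\boldsymbol 1$ and all $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$,*

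$$er(\boldsymbol w)\le\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)+\varepsilon_{\boldsymbol\lambda}+c\min\Big\{\varepsilon_{\boldsymbol\lambda},\sqrt{\frac{\ln(e+N\varepsilon_{\boldsymbol\lambda}^2)}N}\Big\}+c\sqrt{\frac{\ln(2/\delta)}{TN}}.\tag{5}$$

Compared with (2), the factor $\sqrt2\,r_\lambda$ has become at most an absolute constant, the third term of (2) is gone, and the weights have no upper limit. We have not optimized the constants, so for small $r_\lambda$ the bound obtained from (3) may be numerically better.

The next theorem shows that the additional terms are necessary.

**Theorem 3.** *There are absolute constants $N_0,c_*>0$ with the following property. Let $N\ge N_0$ and $e^{-N}\le d\le N$. For all large even $T$, there are distributions, kernels and a radius $R$, with $\rho=1$ and $\Omega=\{\boldsymbol\theta\succeq\boldsymbol 0:\|\boldsymbol\theta\|_1\le1\}$, such that the following holds with probability tending to $1$ as $T\to\infty$. Some $\boldsymbol\lambda\succeq\boldsymbol 1$ and $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$ satisfy $N\varepsilon_{\boldsymbol\lambda}^2\le d$ and*

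$$er(\boldsymbol w)\ge\hat{er}_{\boldsymbol 1}(\boldsymbol w)+\varepsilon_{\boldsymbol\lambda}+c_*\sqrt{\frac{\psi(d)}N}.\tag{6}$$

*For $d=N$, one can also require $\boldsymbol\lambda\in(1,2]^T$ and $\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)=0$.*

The confidence term in (4) vanishes as $T\to\infty$. Hence any nondecreasing function that can replace $\psi$ in (4) is at least a constant multiple of $\psi$ on $[e^{-N},N]$. The last assertion shows that the third term of (5) cannot be dropped either, even for weights in $(1,2]$.

The upper bounds face two obstacles: the weights have no prescribed scale, and the complexity that measures them depends on the sample. We round each weight on a grid built from the quantiles of its own distribution on the event that the bound fails. This costs a bounded amount of information per task at any fixed accuracy, and convexity controls the rounding error. The argument uses the paired-sample information viewpoint of Steinke and Zakynthinou [14] and Marton's sequential coupling [11]. For small complexities, it also uses a decomposition into sorted blocks, familiar from sparse recovery [2].

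## 3 A New MTL Model

In (4), the weights are unconstrained and do not appear in the empirical loss. They can therefore be eliminated from the bound.

### 3.1 Incorporating $L_p$-norm MKL

Let $\Omega=\{\boldsymbol\theta\succeq\boldsymbol 0:\|\boldsymbol\theta\|_p\le1\}$ with $p>1$. Put $p^*=p/(p-1)$ and $\boldsymbol v_t=(\operatorname{tr}\boldsymbol K_t^m)_{m\le M}$. It is proved in [9] that

$$R(\mathcal F_{\boldsymbol\lambda})\le\frac{2\sqrt{2Rp^*}}{TN}\Big(\sum_t\frac{\|\boldsymbol v_t\|_{p^*}}{\lambda_t}\Big)^{1/2}.\tag{7}$$

**Corollary 1.** *With probability at least $1-\delta$, inequality (4) holds for all $\boldsymbol\theta\in\Omega$ and all $\boldsymbol w\in\mathcal H_{\boldsymbol\theta}^T$, with $\varepsilon_{\boldsymbol\lambda}$ replaced by*

$$\frac{2\sqrt{2p^*}}{\rho TN}\sum_t\|\boldsymbol v_t\|_{p^*}^{1/2}\,\|\boldsymbol w_t\|.$$

The leading terms of this bound suggest the model

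$$\min_{\boldsymbol\theta\in\Omega,\ \boldsymbol w}\ \sum_t\|\boldsymbol v_t\|_{p^*}^{1/2}\|\boldsymbol w_t\|+C\sum_{t,i}l\big(y_t^i\langle\boldsymbol w_t,\phi(\boldsymbol x_t^i)\rangle\big),$$

which has no parameter $r_\lambda$. Its regularizer is of Group-Lasso type. A connection between such regularizers and multi-task hypothesis spaces was already discussed in [10].

### 3.2 Comparison with Average MTL

Unlike (2), the new bound can be far smaller than the bound for Average MTL.

**Proposition 1.** *For every $N$ and every even $T$, there is a problem with a single linear kernel such that, for every sample and all $\rho,R>0$:*

1. *Every $\boldsymbol w\in\mathcal F_{\boldsymbol 1}$ has $\hat{er}_{\boldsymbol 1}(\boldsymbol w)+\varepsilon_{\boldsymbol 1}\ge1/8$. Consequently, the right-hand side of (2) is always at least $1/8$.*
2. *Some $\boldsymbol\lambda\succ\boldsymbol 0$ and $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$ have $\hat{er}_{\boldsymbol 1}(\boldsymbol w)=0$ and $\varepsilon_{\boldsymbol\lambda}\le2/\sqrt N$. For these, the right-hand side of (4) is $O(\sqrt{\ln(2/\delta)/N})$.*

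## 4 Conclusions

We have shown that the weights of Conic MTL can be learned over the whole positive cone, for any family of kernels, with coefficient $1$ on the empirical Rademacher complexity. The additional cost is of order $\sqrt{\psi(N\varepsilon_{\boldsymbol\lambda}^2)/N}$, and this order is optimal when there are many tasks. In particular, the dependence on the range of the weights in the bound of [9] is unnecessary. Once it is removed, the bound can certify an advantage of learned weights over equal weights.

## Supplementary Material

We first set up notation and prove two lemmas, from which Theorems 1 and 2 follow. Boldface is dropped for auxiliary vectors.

### S.1 Preliminaries

Put $n=TN$. A *point* $z$ is an example together with its task index. Let $F$ be the set of functions $f(z)=y\langle\boldsymbol w_t,\phi(\boldsymbol x)\rangle/\rho$ with $\boldsymbol w\in\mathcal F_{\boldsymbol 1}$. This set is closed under multiplying each task's part by a number in $[-1,1]$.

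We regard $b\in[0,\infty)^T$ as a function of $z$ through its task index, and define

$$g_{b,f}\triangleq\min\{1,\max\{0,bf\}\}.$$

For $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$, one minus the margin loss of $\boldsymbol w$ equals $g_{b,f}$ with $b=\boldsymbol\lambda^{-1/2}$ and some $f\in F$. If $b\preceq b^+$, then $g_{b,f}=g_{b^+,\tilde f}$ for some $\tilde f\in F$.

Draw $2N$ points from each task and arrange them in $n$ pairs $(z_i^{+1},z_i^{-1})$, each pair within one task. Call this indexed collection $Z$. An independent uniform $\xi\in\{-1,1\}^n$ selects the training sample $S=\{z_i^{\xi_i}\}$. Then $Z\setminus S$ is an independent copy of $S$. Put

$$\Delta_\xi(g)\triangleq\sum_{z\in S}g(z)-\sum_{z\in Z\setminus S}g(z).$$

For $a\in[0,\infty)^Z$, define

$$\|a\|_F\triangleq E_\sigma\sup_{f\in F}\sum_{z\in Z}\sigma_za_zf(z).$$

This functional is convex and positively homogeneous. The contraction principle [8] states that $E_\sigma\sup_f\sum_z\sigma_z\varphi_z(f(z))\le\|a\|_F$ whenever each $\varphi_z$ is $a_z$-Lipschitz. In particular, $\|\cdot\|_F$ is monotone. Write $s(b)\triangleq\|b1_S\|_F$, so that

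$$s(\boldsymbol\lambda^{-1/2})=n\varepsilon_{\boldsymbol\lambda}/2 .$$

Let $S_t$ be the part of $S$ in task $t$. For $g=g_{b,f}$, put $x_t=(\sum_{S_t}g^2)^{1/2}$. Since the sign of each task can be changed within $F$, we have $s(b)\ge\sum_tE_\sigma|\sum_{z\in S_t}\sigma_zb_tf(z)|$. Khintchine's inequality $E|\sum_i\sigma_iu_i|\ge\|u\|_2/\sqrt2$ [16], followed by Cauchy–Schwarz, gives

$$\sum_tx_t\le\sqrt2\,s(b),\qquad\sum_Sg^2\le\sum_Sg\le\sqrt{2N}\,s(b).\tag{8}$$

For a random sign vector $\xi$, let $\mathrm{KL}(\xi)$ be the relative entropy of its law with respect to the uniform law. Jensen's inequality, Pinsker's inequality and the chain rule give

$$\sum_i(E\xi_i)^2\le\sum_iE\big(E[\xi_i\mid\xi_{<i}]^2\big)\le2\,\mathrm{KL}(\xi).\tag{9}$$

Conditioning on a discrete random variable increases $\mathrm{KL}(\xi)$, on average, by the mutual information. This is at most the entropy of that variable.

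**Lemma 1.** *Let $B=B(S,\boldsymbol\lambda,\boldsymbol w)$. Suppose that, with probability at least $1-\delta/2$, $\Delta_\xi(g)\le B$ for all $(\boldsymbol\lambda,\boldsymbol w)$ in a given family, where $g$ is one minus the margin loss of $\boldsymbol w$. Then, with probability at least $1-\delta$, all members of the family satisfy*

$$n\big(er(\boldsymbol w)-\hat{er}_{\boldsymbol 1}(\boldsymbol w)\big)\le B+\sqrt n/2 .$$

*Proof.* If the conclusion fails for $S$, choose a violating pair depending only on $S$. Given $S$, the variable $G=\sum_{Z\setminus S}g$ has variance at most $n/4$, and $n(er-\hat{er}_{\boldsymbol 1})\le\sum_Sg-E[G\mid S]$. By Cantelli's inequality, $G\le E[G\mid S]+\sqrt n/2$ with conditional probability at least $1/2$. In that case $\Delta_\xi(g)>B$. ∎

### S.2 The Rounding Lemma

**Lemma 2.** *Fix $Z$ and numbers $s,v,h>0$. Call $(b,f)$ admissible if $s(b)\le s$ and $g=g_{b,f}$ satisfies $\sum_Sg^2\le v^2$. Each of the following statements holds with probability at least $1-e^{-h}$ over $\xi$.*

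*(a) For $v=\sqrt n$ and fixed $\eta\in(0,1]$, every admissible pair satisfies*
$$\Delta_\xi(g)\le2(1+\eta)s+c\sqrt{n\big(h+T\ln(2/\eta)\big)}.$$

*(b) For a fixed set $A$ of tasks, every admissible pair with $b=0$ outside $A$ satisfies*
$$\Delta_\xi(g)\le20s+cv\sqrt{h+|A|}.$$

*(c) For a fixed integer $k\ge1$, every admissible pair with $b\preceq\boldsymbol 1$ and $|\{t:b_t<1/2\}|\le k$ satisfies*
$$\Delta_\xi(g)\le20s+cv\sqrt{h+k}.$$

*Proof.* Suppose that one of the statements fails on a set of sign vectors of probability greater than $e^{-h}$. Choose a violating pair $(b,f)$ for each vector in this set. For the rest of the proof, let $\xi$ be uniform on that set, so that $\mathrm{KL}(\xi)\le h$. We show that $E\Delta_\xi(g)$ obeys the stated bound, which is a contradiction.

In case (a), let $A$ be the set of all tasks. In case (c), put $p_t=P\{b_t<1/2\}$ and $A=\{t:p_t>1/2\}$. Then $\sum_tp_t\le k$ and $|A|\le2k$. In cases (b) and (c), put $\eta=1$.

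**Step 1: rounding the weights.** For $t\in A$, write $b_t=Q_t(U_t)$, where $Q_t$ is nonincreasing and $U_t$ is uniform on $(0,1)$. This is the quantile representation, with extra randomness to break ties. Define $\ell_t\ge1$ by $2^{-\ell_t}\le U_t<2^{1-\ell_t}$, and put $q_{t,\ell}=Q_t(2^{-\ell})$. Then $P\{\ell_t=\ell\}=2^{-\ell}$, and

$$b_t\le q_{t,\ell}\ \text{ on }\{\ell_t=\ell\},\qquad b_t\ge q_{t,\ell}\ \text{ on }\{\ell_t=\ell+1\}.\tag{10}$$

Let $\kappa=\lceil4/\eta\rceil$ and $\zeta_t=q_{t,\ell_t}/(\kappa2^{\ell_t})$. Choose $m_t\in\{1,\dots,\kappa2^{\ell_t}\}$ such that $b_t^+\triangleq m_t\zeta_t$ satisfies

$$0\le b_t^+-\zeta_t\le b_t\le b_t^+ .$$

Let $D=(\ell_t,m_t)_{t\in A}$, which determines $b_t^+$ and $\zeta_t$. The variable $\ell_t$ has mean $2$ and entropy $\ln4$. Hence $(\ell_t,m_t)$ has entropy at most $\ln(16\kappa)\le\ln(80/\eta)$. Given $D$, the relative entropy of $\xi$ is therefore on average at most

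$$H\triangleq h+|A|\ln(80/\eta).$$

**Step 2: the complexity of the rounded weights.** We discount the points that are unlikely to lie in $S$. For an event or a discrete random variable $\mathcal C$, put

$$\omega_z(\mathcal C)\triangleq\min\{1,\,2P(z\in S\mid\mathcal C)\}.$$

The sum of $(1-\omega_z(\mathcal C))^2$ over the two points of pair $i$ equals $E[\xi_i\mid\mathcal C]^2$. By (9),

$$E\sum_z(1-\omega_z(D))^2\le2H .$$

For $z$ in a task $t\in A$, let $\tilde\omega_z$ take the value $\omega_z(\{\ell_t=\ell+1\})$ on the event $\{\ell_t=\ell\}$. Consecutive levels have probability ratio $2$, and $\ell_t$ is a function of $D$. By Jensen's inequality,

$$E(1-\tilde\omega_z)^2\le2E(1-\omega_z(\ell_t))^2\le2E(1-\omega_z(D))^2 .$$

Set $\omega_z=\min\{\omega_z(D),\tilde\omega_z\}$, which is a function of $D$. The points of the tasks in $A$ contribute at most $6H$ to $E\sum_z(1-\omega_z)^2$.

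Let $\bar a=E[b1_S]$ and $a^D=E[b1_S\mid D]$. By convexity, $\|\bar a\|_F\le s$ and $\|a^D\|_F\le s$. On the event $\{\ell_t=\ell\}$, inequality (10) and the choice of $m_t$ give

$$\bar a_z\ge q_{t,\ell}\,2^{-\ell-1}\,\frac{\tilde\omega_z}2\ge\frac{\zeta_t\omega_z}\eta,\qquad a_z^D\ge(b_t^+-\zeta_t)\frac{\omega_z}2 .$$

Thus, on the tasks in $A$,

$$\omega b^+1_S\preceq b1_S+\eta\bar a,\qquad\omega b^+\preceq2a^D+\eta\bar a.\tag{11}$$

It remains to treat $t\notin A$. In case (b), put $b_t^+=0$ and $\omega_z=1$.

In case (c), put $b_t^+=1$ and $\omega_z=\omega_z(\{b_t\ge1/2\})$. Since $p_t\le1/2$, we have $\bar a_z\ge\omega_z/8$. To bound the discount, let $\xi^{(t)}$ be the signs of task $t$, and put $h_t=\mathrm{KL}(\xi^{(t)})$. Subadditivity of entropy gives $\sum_th_t\le h$. Let $\mu$, $\mu_-$ and $\mu_+$ be the means of $\xi^{(t)}$ unconditionally, given $b_t<1/2$, and given $b_t\ge1/2$, respectively. (Take $\mu_-=0$ if $p_t=0$.) By (9),

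$$\|\mu\|_2^2\le2h_t,\qquad p_t\|\mu_-\|_2^2\le2(h_t+\ln2).$$

Since $(1-p_t)\mu_+=\mu-p_t\mu_-$,

$$\sum_{z\text{ in task }t}(1-\omega_z)^2=\|\mu_+\|_2^2\le8\big(\|\mu\|_2^2+p_t^2\|\mu_-\|_2^2\big)\le24h_t+12p_t .$$

Put $\bar H=H$ in cases (a) and (b), and $\bar H=H+k$ in case (c). In all cases, $\omega$ and $b^+$ are functions of $D$, we have $b\preceq b^+$, and

$$E\sum_z(1-\omega_z)^2\lesssim\bar H.\tag{12}$$

In case (a), (11) gives $\|\omega b^+1_S\|_F\le(1+\eta)s$. In cases (b) and (c), we have $\omega b^+\preceq2a^D+8\bar a$, so $\|\omega b^+\|_F\le10s$.

**Step 3: coupling with uniform signs.** Let $\nu_i=E[\xi_i\mid D,\xi_{<i}]$. Given $(\xi,D)$, form $\tau$ by flipping each $\xi_i$ independently with probability

$$\pi_i=\frac{\max\{0,\xi_i\nu_i\}}{1+|\nu_i|}.$$

Given $(D,\xi_{<i},\tau_{<i})$, the sign $\xi_i$ has mean $\nu_i$. Its more likely value occurs and is kept with probability $\frac{1+|\nu_i|}2\cdot\frac1{1+|\nu_i|}=\frac12$, and its other value is never flipped. Hence $\tau$ is uniform given $D$. Also $E[\pi_i^2\mid D,\xi_{<i}]\le\nu_i^2/2$, so (9) yields

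$$E\sum_i\pi_i^2\le H.\tag{13}$$

Because $g\ge0$ and $0\le\omega\le1$,

$$\Delta_\xi(g)\le\Delta_\tau(\omega g)+\sum_{z\in S}(1-\omega_z)g(z)+2\sum_{i:\,\tau_i\ne\xi_i}g(z_i^{\xi_i}).$$

The last two sums involve only points of $S$. By Cauchy–Schwarz, (12) and (13), their expectation is at most $cv\sqrt{\bar H}$.

For the first term, define

$$\Psi_D(\tau)\triangleq E_\sigma\sup_{\tilde f\in F}\sum_i\sigma_i\,(\omega g_{b^+,\tilde f})(z_i^{\tau_i}).$$

The class in this supremum is determined by $D$ and contains $\omega g$. Given $D$, the vector $(\sigma_i\tau_i)_i$ has the same law as $\tau$. Substituting it for $\tau$ and splitting the supremum between the two points of each pair gives $E\Delta_\tau(\omega g)\le2E\Psi_D(\tau)$. Therefore

$$E\Delta_\xi(g)\le2E\Psi_D(\tau)+cv\sqrt{\bar H}.\tag{14}$$

**Step 4: conclusion.** In cases (b) and (c), contraction gives $\Psi_D(\tau)\le\|\omega b^+\|_F\le10s$, and (14) is the required bound.

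In case (a), changing one sign changes $\Psi_D$ by at most $1$, because the functions take values in $[0,1]$. Contraction gives $\Psi_D(\xi)\le\|\omega b^+1_S\|_F\le(1+\eta)s$. By (13),

$$E\Psi_D(\tau)\le(1+\eta)s+E\sum_i\pi_i\le(1+\eta)s+\sqrt{nH}.$$

Substituting this into (14) completes the proof. ∎

### S.3 Proof to Theorem 1

Condition on $Z$ and put $h_0=\ln(4/\delta)$. For a pair $(\boldsymbol\lambda,\boldsymbol w)$, let $b$, $f$ and $g$ be as in Section S.1, and put $d=N\varepsilon_{\boldsymbol\lambda}^2$. Then $s(b)=T\sqrt{Nd}/2$. We prove two estimates, each failing with probability at most $\delta/4$.

**An estimate for all $d$.** For every integer $j\ge1$, apply Lemma 2(a) with

$$s=jT\sqrt N,\qquad\eta=1/j,\qquad h=h_0+\ln(j(j+1)).$$

The failure probabilities sum to at most $\delta/4$. Given $b$, take $j=\lfloor\sqrt d/2\rfloor+1$. Then $s(b)\le s$ and $2(1+\eta)s\le2s(b)+4T\sqrt N$. Hence

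$$\frac{\Delta_\xi(g)}n\le\varepsilon_{\boldsymbol\lambda}+c\sqrt{\frac{\ln(e+d)}N}+c\sqrt{\frac{h_0}n}.\tag{15}$$

**An estimate for $d\le1$.** For every nonempty set $A$ of tasks and all integers $\alpha,\beta\ge1$, apply Lemma 2(b) with

$$s=\alpha\sqrt N,\qquad v=\beta\sqrt{N/|A|},\qquad h=h_0+|A|\ln\frac{2eT}{|A|}+\alpha+\beta .$$

Since $\binom Tk\le(eT/k)^k$, the failure probabilities sum to at most $\delta/4$.

If $d=0$, then $g$ vanishes on $S$ by (8), so $\Delta_\xi(g)\le0$. Assume $0<d\le1$, and put

$$K=\lfloor s(b)/\sqrt N\rfloor+1\le T,\qquad L=\ln(eT/K).$$

Order the tasks so that $x_1\ge\dots\ge x_T$. Let $J=\lceil\log_2(T/K)\rceil$ and $k_j=\min\{2^jK,T\}$ for $0\le j\le J$. Note that $J+1\lesssim L$. Split the tasks into the blocks $A_0=\{1,\dots,k_0\}$ and $A_j=\{k_{j-1}+1,\dots,k_j\}$, and put $v_j^2=\sum_{t\in A_j}x_t^2$.

Since $x_t\le\sqrt N$, we have $v_0\sqrt{k_0}\le K\sqrt N$. For $j\ge1$, the block $A_{j-1}$ has at least $k_{j-1}/2$ elements, so

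$$v_j\sqrt{k_j}\le2k_{j-1}x_{k_{j-1}}\le4\sum_{t\in A_{j-1}}x_t .$$

By (8), $\sum_jv_j\sqrt{k_j}\le7K\sqrt N$. Thus the integers $\beta_j=\lfloor v_j\sqrt{k_j/N}\rfloor+1$ satisfy

$$\beta_j\le8K,\qquad\sum_j\beta_j\lesssim K+L,\qquad\sum_j\frac{\beta_j}{\sqrt{k_j}}\lesssim\sqrt K\le\sqrt T .$$

Next, let $\vartheta_j=R^{-1}\sum_{t\in A_j}\lambda_t\|\boldsymbol w_t\|^2$, so that $\sum_j\vartheta_j\le1$. We have $g1_{A_j}=g_{b^{(j)},f^{(j)}}$, where

$$b^{(j)}=\sqrt{\vartheta_j}\,b1_{A_j},\qquad f^{(j)}=f1_{A_j}/\sqrt{\vartheta_j}\in F,$$

with $f^{(j)}=0$ if $\vartheta_j=0$. By monotonicity, $s(b^{(j)})\le\sqrt{\vartheta_j}\,s(b)$. By Cauchy–Schwarz, the integers $\alpha_j=\lfloor s(b^{(j)})/\sqrt N\rfloor+1$ therefore satisfy

$$\alpha_j\le K,\qquad\sum_j\alpha_j\lesssim K\sqrt L+L .$$

For block $j$, use the estimate indexed by $A=\{1,\dots,k_j\}$, $\alpha_j$ and $\beta_j$. Its parameters satisfy $h+|A|\lesssim h_0+k_jL$. Summing over the blocks gives

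$$\Delta_\xi(g)\lesssim\sqrt N\sum_j\Big(\alpha_j+\beta_j\sqrt L+\beta_j\sqrt{h_0/k_j}\Big)\lesssim\sqrt N\big(K\sqrt L+L^{3/2}\big)+\sqrt{nh_0}.$$

Now $K\sqrt N\le s(b)+\sqrt N$ and $L^{3/2}\lesssim\sqrt T$. Also $L\le\ln(2e/\sqrt d)\lesssim\ln(e+1/d)$. Hence

$$\frac{\Delta_\xi(g)}n\lesssim\sqrt{\frac{d\ln(e+1/d)}N}+\sqrt{\frac{h_0}n}.\tag{16}$$

Use (15) for $d>1$ and (16) for $d\le1$. Lemma 1 then gives (4). ∎

### S.4 Proof to Theorem 2

Keep the notation of Section S.3. For all integers $j,k\ge1$, apply Lemma 2(c) with

$$s=j\sqrt N,\qquad v^2=\min\{n,2jN\},\qquad h=h_0+j+k .$$

The failure probabilities sum to at most $\delta/4$.

Let $\boldsymbol\lambda\succeq\boldsymbol 1$, so that $b\preceq\boldsymbol 1$. Put

$$j=\lfloor s(b)/\sqrt N\rfloor+1,\qquad\Lambda=n\big(\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)-\hat{er}_{\boldsymbol 1}(\boldsymbol w)\big)\ge0 .$$

By (8), $\sum_Sg^2\le\sum_Sg\le v^2$. If $b_t<1/2$, then $\lambda_t>4$, and so

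$$N\le\sum_{z\in S_t}\big((\lambda_t-1)(1-g(z))+g(z)\big).$$

These sums are nonnegative for every task, and their total is $\Lambda+\sum_Sg\le\Lambda+2jN$. Hence at most $k=\lfloor\Lambda/N\rfloor+2j$ tasks have $b_t<1/2$. The estimate indexed by $(j,k)$ gives

$$\Delta_\xi(g)\le c\big(j\sqrt N+\sqrt{j\Lambda}+\sqrt{nh_0}\big).$$

We have $c\sqrt{j\Lambda}\le\Lambda+c^2j/4$ and $j\le j\sqrt N\le s(b)+\sqrt n$. Therefore

$$\frac{\Delta_\xi(g)}n\le\frac\Lambda n+c\,\varepsilon_{\boldsymbol\lambda}+c\sqrt{\frac{h_0}n}.$$

With probability at least $1-\delta/2$, this estimate and (15) both hold. Taking the smaller of the two and applying Lemma 1 gives (5). ∎

### S.5 Proof to Theorem 3

We use the standard lower estimate for binomial tails: for $q\in[1/4,3/4]$ and $0\le x\le N/4$,

$$P\{\mathrm{Bin}(N,q)-qN\ge x\}\ge\exp\big(-c(1+x^2/N)\big).$$

It has the following consequence for an absolute constant $c_1>0$, whenever $J$ exceeds an absolute constant and $\ln J\le N$.

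**(B)** Such a binomial variable exceeds its mean by $c_1\sqrt{N\ln J}$ with probability at least $1/J$. Hence the maximum of $J$ independent centered variables of this kind has a positive part with mean at least $\frac{c_1}2\sqrt{N\ln J}$. Its negative part has mean at most $\sqrt N$. By symmetry, the corresponding statement holds for the minimum.

Let $d_0$ be a sufficiently large absolute constant, and put $N_0=d_0$.

#### S.5.1 The case $d\le d_0$

First suppose that $e^{-N}\le d\le1/d_0$. Use the single constant kernel equal to $1$, uniform labels, and $R=k\triangleq\lfloor T\sqrt d/3\rfloor$. Apply (B) with $J=d^{-1/2}$. With probability tending to $1$, there are $k$ tasks with at least $N/2+c_1\sqrt{N\ln J}$ positive labels.

On these tasks put $\boldsymbol w_t=1$ and $\lambda_t=1$. On the others put $\boldsymbol w_t=0$ and $\lambda_t=T$. Then $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$. By (1) and Jensen's inequality,

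$$\varepsilon_{\boldsymbol\lambda}\le\frac{2\sqrt{k(k+1)N}}{TN}\le\sqrt{d/N}.$$

The selected tasks have error $1/2$. On the others, the error and the empirical loss both equal $1$. For large $T$, therefore,

$$er(\boldsymbol w)-\hat{er}_{\boldsymbol 1}(\boldsymbol w)\ge\frac{c_1}4\sqrt{\frac{d\ln J}N}.$$

This proves (6) when $d_0$ is large. For $1/d_0<d\le d_0$, use the example for $1/d_0$ and decrease $c_*$.

#### S.5.2 The case $d_0\le d\le N$

**Construction.** Put $p=\sqrt{d/N}$ and $J=\lfloor d^{1/6}\rfloor$. Choose unit vectors $u_1,\dots,u_J\in\mathbb R^2$ with equally spaced angles in $[\pi/6,\pi/3]$. Their entries lie in $[1/2,\sqrt3/2]$, and for an absolute $c_2>0$,

$$\langle u_j,u_k\rangle^{1/2}\le1-c_2/J^2\qquad(j\ne k).\tag{17}$$

Group the tasks into $T/2$ couples. Let $u_{t,j}$ be the first or second entry of $u_j$, according to the position of $t$ in its couple.

All labels equal $1$. An input of task $t$ is $\boldsymbol x=(t,I,(\alpha_j,\beta_j)_{j\le J})$, with independent components. The identifier $I$ is uniform on $\{1,\dots,n^2\}$, the bit $\alpha_j$ is Bernoulli$(pu_{t,j}^2)$, and the bit $\beta_j$ is Bernoulli$(1/2)$.

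There is one kernel for every choice of an index $j$ for each couple and of a function $\chi:\{1,\dots,n^2\}\to\{0,1\}$. It has the one-dimensional feature map

$$\boldsymbol x\mapsto u_{t,j}^{-3/2}\,G_{j,\chi}(\boldsymbol x),\qquad G_{j,\chi}(\boldsymbol x)\triangleq\alpha_j\chi(I)+(1-\alpha_j)\beta_j,$$

where $j$ is the index of the couple containing $t$. Put $R=T/2$.

Each couple will select an index $j^*$ from its own observed bits. Let $\chi^*$ be the indicator of the identifiers in the training sample. Use the corresponding kernel, and put

$$\boldsymbol w_t=u_{t,j^*}^{3/2},\qquad\lambda_t=1/u_{t,j^*}\in(1,2].$$

Each couple contributes $1$ to $\sum_t\lambda_t\|\boldsymbol w_t\|^2$, so $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$. The predictions are $G_{j^*,\chi^*}\in\{0,1\}$.

**The complexity, for any selection rule.** Fix one couple. Below, sums over $t$ run over its two tasks, and sums over $i$ run over the sample of task $t$. Define

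$$N_{t,j}=\sum_i\alpha_j^i=pNu_{t,j}^2+\nu_{t,j},\qquad V_{t,j}=\tfrac12\Big|\sum_i\sigma_t^i\alpha_j^i\Big|+\Big|\sum_i\sigma_t^i(1-\alpha_j^i)\beta_j^i\Big|,$$

where the first equation defines the centered variable $\nu_{t,j}$. For every $\chi$,

$$\Big|\sum_i\sigma_t^iG_{j,\chi}(\boldsymbol x_t^i)\Big|\le N_{t,j}/2+V_{t,j}.$$

Put

$$W_j=\Big(\sum_tu_{t,j^*}u_{t,j}^{-3}\big(N_{t,j}/2+V_{t,j}\big)^2\Big)^{1/2},\qquad W=\max_jW_j .$$

The supremum in (1) is attained at a single kernel. By Jensen's inequality, $N^2\varepsilon_{\boldsymbol\lambda}^2$ is at most the average of $E_\sigma W^2$ over the couples. These variables are independent, with a common law that does not depend on $T$. The law of large numbers gives

$$\varepsilon_{\boldsymbol\lambda}\le\|W\|_{L^2}/N+o_P(1),\tag{18}$$

where $o_P(1)$ tends to zero in probability as $T\to\infty$.

Let $Y_j=3\sum_t(|\nu_{t,j}|+V_{t,j})$. Then $\|Y_j\|_{L^4}\lesssim\sqrt N$, and the triangle inequality in $\mathbb R^2$ gives

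$$\Big|W_j-\frac{pN}2\langle u_{j^*},u_j\rangle^{1/2}\Big|\le Y_j .$$

Put $a=c_2pN/(4J^2)$. By (17), for $j\ne j^*$,

$$W_j-W_{j^*}\le(Y_j-a)+(Y_{j^*}-a)\le\frac1a\sum_kY_k^2 .$$

The right-hand side has $L^2$ norm at most $cJN/a\lesssim J^3/p\le\sqrt N$. Moreover, $E_\sigma V_{t,j^*}^2\lesssim N$ for every sample. Hence $\|W\|_{L^2}\le\frac12(E\sum_tN_{t,j^*}^2/u_{t,j^*}^2)^{1/2}+c\sqrt N$. Expanding the squares and using $u_{t,j}\ge1/2$, we obtain

$$\|W\|_{L^2}\le\frac12\Big(p^2N^2+2pN\sum_tE\nu_{t,j^*}+4\sum_tE\nu_{t,j^*}^2\Big)^{1/2}+c\sqrt N.\tag{19}$$

**Selection.** Let $j^*$ maximize $\sum_i\beta_j^i$ in the first task of the couple. It is independent of the $\alpha$ bits, so $E\nu_{t,j^*}=0$ and $E\nu_{t,j^*}^2\le N$. By (18) and (19),

$$\varepsilon_{\boldsymbol\lambda}\le p/2+c/\sqrt N+o_P(1).\tag{20}$$

Write $q_t=pu_{t,j^*}^2$, so that $q_t\le3/4$ and $\sum_tq_t=p$. A fresh identifier has been observed with probability at most $1/n$. Up to an error of at most $2N/n$, the couple therefore contributes

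$$\sum_t\Big[\sum_i\big(\alpha_{j^*}^i+(1-\alpha_{j^*}^i)\beta_{j^*}^i\big)-\frac{N(1-q_t)}2\Big]$$

to $n(er-\hat{er}_{\boldsymbol 1})$. Given the $\beta$ bits, this has mean

$$pN+\sum_t(1-q_t)\Big(\sum_i\beta_{j^*}^i-\frac N2\Big).$$

The term of the second task has mean zero. By (B), the term of the first task has mean at least $\frac{c_1}8\sqrt{N\ln J}-\sqrt N$. The law of large numbers now gives

$$er(\boldsymbol w)-\hat{er}_{\boldsymbol 1}(\boldsymbol w)\ge\frac p2+\frac{c_1}{16}\sqrt{\frac{\ln J}N}-\frac1{\sqrt N}-o_P(1).$$

For large $d_0$, comparison with (20) proves (6). Inequality (20) also gives $\varepsilon_{\boldsymbol\lambda}\le p$, that is, $N\varepsilon_{\boldsymbol\lambda}^2\le d$, with probability tending to $1$.

#### S.5.3 Zero empirical loss for $d=N$

Use the preceding construction with $p=1$, but set every $\beta_j$ equal to $1$. Inequalities (18) and (19) remain valid. Every training prediction now equals $1$, so $\hat{er}_{\boldsymbol\lambda}(\boldsymbol w)=0$. A fresh input is misclassified when $\alpha_{j^*}=1$ and its identifier is new, so $er(\boldsymbol w)\ge\frac12(1-1/n)$.

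Let $j^*$ minimize $\nu_{t,j}$ in the first task of the couple. By (B), and by the independence of the second task,

$$\sum_tE\nu_{t,j^*}\le-\frac{c_1}2\sqrt{N\ln J}+\sqrt N,\qquad\sum_tE\nu_{t,j^*}^2\le2JN .$$

Substitute these bounds into (19), using $\sqrt{N^2+x}\le N+x/(2N)$ and $J\le\sqrt N$. By (18),

$$\varepsilon_{\boldsymbol\lambda}\le\frac12-\frac{c_1}4\sqrt{\frac{\ln J}N}+\frac c{\sqrt N}+o_P(1).$$

Since $J=\lfloor N^{1/6}\rfloor$, this proves the last assertion for large $N_0$. ∎

### S.6 Proof to Corollary 1

Suppose first that all $\|\boldsymbol w_t\|$ and $\|\boldsymbol v_t\|_{p^*}$ are positive. Choose $\lambda_t$ proportional to $\|\boldsymbol v_t\|_{p^*}^{1/2}/\|\boldsymbol w_t\|$, scaled so that $\sum_t\lambda_t\|\boldsymbol w_t\|^2=R$. Then $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$, and (7) bounds $\varepsilon_{\boldsymbol\lambda}$ by the stated quantity. The right-hand side of (4) is continuous and increasing in $\varepsilon_{\boldsymbol\lambda}$, so the claim follows from Theorem 1. If some of the norms vanish, replace them by small positive numbers when choosing $\boldsymbol\lambda$, and pass to the limit. ∎

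### S.7 Proof to Proposition 1

Use the linear kernel on $\mathbb R$ and let $X_t=\gamma_tY_t$, where $\gamma_t=1$ for half of the tasks and $\gamma_t=N^{-1/2}$ for the other half.

Keep only the first half of the tasks in (1). Jensen's and Khintchine's inequalities give $\varepsilon_{\boldsymbol 1}\ge\rho^{-1}\sqrt{R/n}$. If at least $T/4$ tasks of the second half have $\boldsymbol w_t\ge\rho\sqrt N/2$, then $R\ge n\rho^2/16$, and so $\varepsilon_{\boldsymbol 1}\ge1/4$. Otherwise, at least $T/4$ tasks have margin below $\rho/2$, and so $\hat{er}_{\boldsymbol 1}(\boldsymbol w)\ge1/8$. Together with (3), this proves the first claim.

For the second claim, take $\boldsymbol w_t=\rho/\gamma_t$ and $\lambda_t=R\gamma_t^2/(T\rho^2)$. Then $\boldsymbol w\in\mathcal F_{\boldsymbol\lambda}$ and every margin equals $\rho$. By (1) and Jensen's inequality,

$$\varepsilon_{\boldsymbol\lambda}\le\frac{2\sqrt R}{\rho TN}\Big(\sum_t\frac{N\gamma_t^2}{\lambda_t}\Big)^{1/2}=\frac2{\sqrt N}.\qquad∎$$
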